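# DNSI: Design-Based Neighborhood Size Inference up to the Network Diameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal inference under network interference usually starts from a neighborhood size $k_0$, the number of hops over which treatments affect outcomes. Du et al. (2024) built a confidence set for $k_0$ by matching nodes on known features. We ask how large a neighborhood size can be certified from a single experiment. We suggest design-based neighborhood size inference (DNSI), a lower confidence bound that is valid in finite samples on every network and needs no feature mapping. It rests on a variance inequality whose best constant is the co-matching number of the neighborhoods. On an Erdős–Rényi network with degree $d=n^{1/D}$, DNSI recovers every $k_0$ below the diameter $\lceil D\rceil$, provided that the outermost spillovers are monotone, bounded on average, and of strength at least $n^{\varepsilon}(d^{k_0}/n)^{1/2}$. Both this exponent and this range are optimal. In contrast, conditional randomization tests lose their power beyond depth $D/2$, and matching on treatment counts stops by depth about $\sqrt{8D}$.

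*Keywords:* Network interference; Neighborhood size confidence set; Conditional randomization tests; Minimax testing; Co-matching number

## 1 Introduction

A treatment given to one member of a network can affect friends, friends of friends, and more distant nodes. The depth of this influence determines which exposure models are correct, and it is seldom known. Belloni et al. (2022) developed estimators of direct effects that adapt to it. Du et al. (2024) made the neighborhood size $k_0$ a target of inference in itself. Their confidence set compares untreated nodes with identical $k$-hop features, conditional on the treatments. Such matches disappear quickly as $k$ grows. This raises the question of whether the information about $k_0$ disappears with them.

Another line of work tests the hypothesis $k_0\le k$ by fixing the treatments near some focal nodes and redrawing the others (Aronow, 2012; Athey et al., 2018; Basse et al., 2019; Puelz et al., 2022). Choi (2024) and Park (2026) give asymptotic design-based inference on long-range interference and on exposure radii, respectively. Gao et al. (2026) prove that no test has uniform power against unrestricted exposure models, and they give a consistent test of no interference against a linear-in-means model. The closest rate result is due to Li and Wager (2022), who estimate the one-hop indirect effect at rate $(d/n)^{1/2}$ under smooth anonymous interference. To our knowledge, neither the optimal rate nor the reachable depth is known when the null hypothesis itself allows arbitrary interference within $k$ hops.

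We determine both on random networks. The difficulty is that, under this null, almost every pair of outcomes can be dependent. We show that this dependence costs only a factor equal to the *co-matching number* of the $k$-hop neighborhoods. This number is at most two on a tree. It stays bounded on a random network even when each neighborhood contains $n^{0.99}$ nodes. As a result, monotone interference can be traced to one hop below the diameter. We also show that no choice of focal nodes, conditioning mechanism or test statistic takes a conditional randomization test much beyond half of that depth.

Section 2 gives the model and the procedure. Section 3 establishes validity and power, Section 4 presents the lower bounds, and Section 5 discusses what remains open. Proofs are collected in the Supplementary Material.

## 2 Model setting and procedure

### 2.1 Model assumptions

Let $G$ be a known network on $[n]$, $n\ge2$. Denote by $B_k(i)$ and $S_k(i)$ the sets of nodes at distance at most $k$ and exactly $k$ from node $i$. Probabilities involving treatments and outcomes are conditional on $G$, and $\|\cdot\|$ is the Euclidean or spectral norm.

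**Assumption 1 (Design and outcomes).** The treatments $Z_i\sim\mathrm{Bernoulli}(p_i)$ are independent, with known $p_i\in[c,1-c]$ for a constant $c>0$. The outcomes are
$$Y_i=\mu_i(Z)+\epsilon_i,\qquad \mu_i:\{0,1\}^n\to[-1,1],$$
where the error vector is independent of $Z$, $\mathbb E\epsilon_i=0$ and $\mathbb E\epsilon_i^2\le1$.

The *neighborhood size* $k_0$ is the smallest $k$ such that every $\mu_i$ depends only on the treatments in $B_k(i)$. The functions $\mu_i$ may differ across nodes, and the errors may be dependent. After rescaling, this includes the model of Du et al. (2024) with any feature mapping. Our $k_0$ is at most theirs, with equality whenever treatments at their outermost depth matter.

Validity will need only Assumption 1. By Gao et al. (2026), power needs some restriction, and we use the following one.

**Assumption 2 (Monotonicity beyond depth $k$).** Each $\mu_i$ is nondecreasing in $z_j$ for all $j\notin B_k(i)$.

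Interference within $k$ hops remains unrestricted. The total spillover on node $i$ from beyond depth $k$, and its average, are
$$\iota_{i,k}(z)=\sum_{j\notin B_k(i)}\{\mu_i(1,z_{-j})-\mu_i(0,z_{-j})\},\qquad I_k=\frac1n\sum_i\mathbb E\iota_{i,k}(Z).$$
We measure the separation from the $k$-hop model by
$$\xi_k=\frac1n\sum_i\Big[\mathbb E\operatorname{Var}\{\mu_i(Z)\mid Z_{B_k(i)}\}+\mathbb E\min\{\iota_{i,k}(Z),1\}\Big].$$
The first term is a design-based counterpart of the measure $C_{\min}$ in Du et al. (2024). The second captures spillovers that are spread over many nodes and so have little variance.

**Example 1.** Let $X_{i,r}$ be the treated proportion in $S_r(i)$. Following Example 3 of Du et al. (2024), take $2\mu_i=z_i\tau_i+\sum_{r=1}^{k_0}2^{-r}X_{i,r}$ with $|\tau_i|\le1$. If these layers are nonempty, then $\xi_{k_0-1}\ge I_{k_0-1}=2^{-k_0-1}$, however large the layers are.

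### 2.2 The DNSI confidence bound

**Definition 1 (Co-matching number).** Let $h_k$ be the largest $h$ for which there are nodes $i_1,\dots,i_h,j_1,\dots,j_h$ with $j_b\in B_k(i_a)$ if and only if $a\ne b$.

This parameter comes from the theory of sparse graphs (Fabiański et al., 2019).

Fix a search depth $K\ge1$, a level $\alpha\in(0,1)$, and numbers $\bar h_k\ge\max(h_k,1)$. For each $0\le k<l\le K$, use $G$ alone to choose a matrix $W^{k,l}$ such that
$$W^{k,l}_{ij}=0\ \text{ for }j\in B_k(i),\qquad W^{k,l}_{ij}\ge1\ \text{ for }j\in B_l(i)\setminus B_k(i).\tag{1}$$
The remaining entries are free and serve to make the norm small. With $\sigma_j=\{p_j(1-p_j)\}^{1/2}$ and $x_j=(Z_j-p_j)/\sigma_j$, define
$$T_{k,l}=\sum_{i,j}W^{k,l}_{ij}Y_ix_j,\qquad t_{k,l}=K\|W^{k,l}\|\sqrt{2n\bar h_k/\alpha}.$$
We reject depth $k$ if $|T_{k,l}|>t_{k,l}$ for some $l$. The DNSI bound $\hat k$ is one plus the largest rejected depth, with $\hat k=0$ if there is no rejection.

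## 3 Inference on the neighborhood size

### 3.1 Validity and power on a general network

**Theorem 1.** *Under Assumption 1, let each $g_i$ be a function of $Z_{B_k(i)}$, and let $W_{ij}=0$ for $j\in B_k(i)$. Then*
$$\mathbb E\Big(\sum_{i,j}W_{ij}g_ix_j\Big)^2\le h_k\|W\|^2\sum_i\mathbb Eg_i^2,\tag{2}$$
*and $h_k$ is the best constant on every network. Consequently, $\mathbb P(\hat k\le k_0)\ge1-\alpha$.*

Theorem 1 does not require $k_0\le K$. For power we need one more quantity. Let $b_l$ be the largest value of $|F||U|$ over node sets such that $U\subset B_l(i)$ for all $i\in F$. If a matrix $M$ has $M_{ij}\ge1$ for all $j\in B_l(i)$, then $|F||U|\le\mathbf 1_F^TM\mathbf 1_U\le\|M\|\sqrt{|F||U|}$. Hence
$$b_l\le\|M\|^2.\tag{3}$$

**Theorem 2.** *Let $k<k_0\le l\le K$. Under Assumptions 1 and 2,*
$$\mathbb P(\hat k\le k)^2\le\frac{C}{\xi_k}\left[\|W^{k,l}\|\sqrt{\frac{\bar h_k\{K^2/\alpha+(1+I_k)\log n\}}{n}}+\frac{b_l}{n}\right],$$
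*where $C$ depends only on $c$.*

**Example 2.** Let $G$ be a tree with degrees at most $d$. Among three nodes, the one closest to their median is never the unique farthest from any node, so $h_k\le2$. Root the tree and let $\Pi$ be the child-to-parent matrix, for which $\|\Pi\|\le\sqrt d$. The indicator matrix of distance at most $l$ is bounded entrywise by $\sum_{a+b\le l}\Pi^a(\Pi^T)^b$. Thus zero–one weights in (1) give $\|W^{k,l}\|\le(l+1)^2d^{l/2}$, and $b_l\le(l+1)^4d^l$.

### 3.2 Recovery up to the diameter of a random network

From now on, $G$ is an Erdős–Rényi graph with adjacency matrix $A$ and edge probability $q=d/n$. Here $d=n^{1/D}$ for a fixed noninteger $D>1$, and $K=\lfloor D\rfloor$. "For typical $G$" means on a set of graphs whose probability tends to one. A typical $G$ has diameter $K+1$.

Zero–one weights now have norm of order $d^l$, which is too large. We instead use centered path counts, as Massoulié (2014) did for community detection:
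$$(Q_r)_{ij}=\sum_{\pi}\prod_{e\in\pi}(A_e-q),\qquad W^{k,l}_{ij}=2\cdot\mathbf 1\{j\notin B_k(i)\}\sum_{r=k+1}^l(Q_r)_{ij}.\tag{4}$$
The first sum runs over simple paths of length $r$ from $i$ to $j$ in the complete graph.

**Proposition 1.** *Fix $\varepsilon>0$. For typical $G$ and all $0\le k<l\le K$, the matrices in (4) satisfy (1), and*
$$\|W^{k,l}\|\le n^\varepsilon d^{l/2},\qquad b_l\le n^{\varepsilon}d^l,\qquad h_k\le C_D,$$
*where $C_D$ depends only on $D$.*

Our main result follows.

**Theorem 3.** *Fix $\varepsilon>0$. Use the weights (4), $\bar h_k=\log n$, and $\alpha\in[1/\log n,1)$. For typical $G$, the following hold uniformly over models satisfying Assumption 1.*

*i) $\mathbb P(\hat k\le k_0)\ge1-\alpha$.*

*ii) Suppose that $k<k_0<\operatorname{diam}(G)$, Assumption 2 holds, and*
$$\xi_k\ge n^\varepsilon\sqrt{(1+I_k)\,d^{k_0}/n}.\tag{5}$$
*Then $\mathbb P(\hat k>k)\to1$. In particular, if these conditions hold at $k=k_0-1$ and $\alpha=1/\log n$, then $\mathbb P(\hat k=k_0)\to1$.*

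When $I_k$ is bounded and $\varepsilon$ is small, the right side of (5) tends to zero for every $k_0$ below the diameter. DNSI therefore recovers every such $k_0$ in Example 1, without knowing the form of the interference.

Theorem 3 also gives a two-sided guarantee that needs no separation. Suppose that Assumption 2 holds at depth zero and $k_0\le K$. Then, with probability at least $1-\alpha-o(1)$, we have $\hat k\le k_0$ and (5) fails at $k=\hat k$. In other words, any interference that remains beyond $\hat k$ hops is below the threshold in (5).

**Remark 1.** Bessel's and the Cauchy–Schwarz inequalities give $I_k=O(d^{k_0/2})$ in every model. Hence constant separation suffices for $k_0<2D/3$ with no condition on $I_k$.

## 4 Limits on inferring the neighborhood size

### 4.1 Arbitrary procedures

**Theorem 4.** *Let $p_i=1/2$ and $1\le l\le K+1$, and let $\theta=\theta_n\in(0,1]$ satisfy $n\theta\to\infty$. For typical $G$, let $\tilde k$ be any procedure with $\mathbb P(\tilde k=0)\ge1-\alpha$ whenever $k_0=0$. Then some monotone model with $k_0=l$, $\xi_{l-1}\ge\theta$ and $I_{l-1}\le2$ has*
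$$\mathbb P(\tilde k\ge1)\le\alpha+\theta\sqrt{n/\min(d^l,n)}+o(1).$$

Theorems 3 and 4 show that, with bounded average spillover, the minimax separation for recovering $k_0\le K$ is $(d^{k_0}/n)^{1/2}n^{o(1)}$. The lower bound already applies to the null of no interference. Allowing arbitrary interference at all smaller depths therefore costs nothing in the exponent. At the diameter, a fixed positive separation no longer guarantees consistency.

### 4.2 Conditional randomization tests

**Definition 2.** A level-$\alpha$ *conditional randomization test* of $k_0\le k$ draws a finitely valued variable $\mathcal C$ from a distribution depending only on $(G,Z)$. The value of $\mathcal C$ determines a focal set $F$, and all assignments with positive probability given $\mathcal C$ agree on $\bigcup_{i\in F}B_k(i)$. The test rejects with probability $\varphi(\mathcal C,Z,Y_F)$, where $\mathbb E\{\varphi(\mathcal C,Z,y)\mid\mathcal C\}\le\alpha$ for every fixed $y$.

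This is the framework of Basse et al. (2019) and Puelz et al. (2022), applied to our null. It allows any statistic and focal sets chosen after seeing the treatments.

**Theorem 5.** *Let $p_i=1/2$ and $D/2<k<K$. For typical $G$ and every test in Definition 2, there is a monotone model with $k_0=k+1$ and $\xi_k=I_k=2$ against which the power is at most $\alpha+o(1)$.*

DNSI recovers $k_0$ uniformly over these same models. For instance, when $D=3.5$ it certifies three-hop interference that no conditional randomization test can detect uniformly.

### 4.3 Matching conditional on the treatments

Let $X_{i,r}$ be either the number or the proportion of treated nodes in $S_r(i)$. A *count model* has $\mu_i=z_i\tau_i+f(X_{i,1},\dots,X_{i,m})$ for some $m$, with $|\tau_i|,|f|\le1/2$ and i.i.d. Gaussian errors. These are instances of the model of Du et al. (2024), whose inference is conditional on $Z$.

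**Theorem 6.** *Suppose that $\mathbb P(\tilde k\le k_0\mid Z)\ge1-\alpha$ in every count model. If $k\le K$ and $k(k+1)>8D$, then for typical $G$ we have $\mathbb P(\tilde k>k)\le\alpha+o(1)$ uniformly over count models.*

Thus conditioning on the treatments limits the certifiable depth to about $\sqrt{8D}$, even with a correct mapping and a strong signal.

## 5 Discussions

On a random network, a single experiment can certify neighborhood sizes up to one hop below the diameter. The earlier limits of matching and of randomization tests come from what those methods condition on.

Several questions remain open. We do not know whether the factor $1+I_k$ in (5) is necessary. The random network results keep $D$ fixed, although Theorems 1 and 2 apply to all networks. Finally, our bound on $C_D$ comes from Ramsey theory and the critical values come from Chebyshev's inequality. The comparison with randomization tests is therefore asymptotic, and sharper calibration would be needed at moderate sample sizes.

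---

# Supplementary Material

## A Proofs of Theorems 1–6 and Proposition 1

We use the Fourier expansion for product measures (O'Donnell, 2014, Chapter 8). The products $x_R=\prod_{j\in R}x_j$ form an orthonormal basis, and we write $g=\sum_R\hat g(R)x_R$. Let $\mathbb E_j$ average over $Z_j$, and let $\partial_jg=\sigma_j\{g(1,Z_{-j})-g(0,Z_{-j})\}$. Then
$$g=\mathbb E_jg+x_j\partial_jg,\qquad \mathbb E(\partial_jg)^2=\sum_{R\ni j}\hat g(R)^2.$$
For $g=(g_1,\dots,g_n)$, define $\delta(g)=\sum_{i,j}W_{ij}x_j\mathbb E_jg_i$. This is a divergence in the sense of discrete Malliavin calculus.

**Lemma 1.** *Suppose that $W_{ij}=0$ for $j\in B_k(i)$, and that $\hat g_i(R)=0$ whenever $|R\setminus B_k(i)|\ge m$, where $m\ge1$ is an integer. Then*
$$\mathbb E\delta(g)^2\le3mh_k\|W\|^2\sum_i\mathbb Eg_i^2.$$
*For $m=1$, the factor $3m$ can be replaced by $1$.*

We also use two standard facts about typical $G$. Its diameter is $K+1$ (Bollobás, 2001, Chapter 10). Moreover, uniformly in $i\ne i'$ and $l\le K$,
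$$|B_l(i)|=(1+o(1))d^l,\qquad|B_l(i)\cup B_l(i')|=(2+o(1))d^l\tag{A.1}$$
(Bollobás et al., 2013, Section 2). The three further facts below are proved, along with Lemma 1, in Section B.

**Lemma 2.** *Fix $\varepsilon>0$ and $0\le k<l\le K$. For typical $G$, the matrix with entries $(Q_l)_{ij}\mathbf 1\{j\notin B_k(i)\}$ has norm at most $n^\varepsilon d^{l/2}$. In particular, taking $k=0$ gives $\|Q_l\|\le n^\varepsilon d^{l/2}$.*

**Lemma 3.** *For typical $G$, we have $h_k\le C_D$ for all $k\le K$.*

**Lemma 4.** *Fix $1\le k\le K$ and $0<\varepsilon<1/D$. For typical $G$, any two disjoint sets of $s=\lceil n^{1+\varepsilon}/d^k\rceil$ nodes are joined by a path of length $k$.*

### A.1 Proof of Theorem 1

If $W_{ij}\ne0$, then $\mathbb E_jg_i=g_i$. Thus (2) is Lemma 1 with $m=1$.

For sharpness, take a configuration of size $h_k$ in Definition 1. The $i_a$ are necessarily distinct, as are the $j_a$. Set $W_{i_aj_a}=1$ and $g_{i_a}=\prod_{b\ne a}x_{j_b}$, with all other entries and functions zero. Both sides of (2) then equal $h_k^2$.

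For $k\ge k_0$, apply (2) to $g_i=Y_i$ conditional on the errors. Since $\mathbb E\|Y\|^2\le2n$, we obtain $\mathbb P(|T_{k,l}|>t_{k,l})\le\alpha/K^2$. The event $\hat k>k_0$ requires a rejection at one of at most $K^2$ such pairs. ∎

### A.2 Proof of Theorem 2

Write $W,T,t,b$ for $W^{k,l},T_{k,l},t_{k,l},b_l$. We have
$$T=\delta(Y)+N,\qquad N=\sum_{i,j}W_{ij}x_j^2\partial_j\mu_i.$$
By (1), Assumption 2 and $k_0\le l$,
$$N\ge\sum_iN_i,\qquad N_i:=\sum_{j\notin B_k(i)}x_j^2\partial_j\mu_i\ge c^2\iota_{i,k}.$$
Each $N_i$ is a function of $Z_{B_l(i)}$. Let $\mathcal E=\{|T|\le t\}$ and $a=\mathbb P(\mathcal E)$. Then $\mathbb P(\hat k\le k)\le a$, and we may assume $a>0$.

*Step 1.* We first bound $\delta(Y)$. Condition on the errors. For $m=1,2,4,\dots$, let the $m$th part of $Y_i$ consist of its Fourier terms with $m/2<1+|R\setminus B_k(i)|\le m$. There are at most $\log_2(4n)$ parts. Applying Lemma 1 to each and then the Cauchy–Schwarz inequality gives
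$$\mathbb E\delta(Y)^2\le6\log_2(4n)\,h_k\|W\|^2\sum_i\Big\{\mathbb EY_i^2+\sum_{j\notin B_k(i)}\mathbb E(\partial_j\mu_i)^2\Big\}.$$
For $j\notin B_k(i)$ we have $0\le\partial_j\mu_i\le1$, so the sum over $i$ is at most $n(2+I_k)$. Therefore
$$\mathbb E(\mathbf 1_{\mathcal E}N)\le t+C\|W\|\sqrt{nh_k(1+I_k)\log n}.\tag{A.2}$$

*Step 2.* We next show that most neighborhoods say little about $\mathcal E$. Put $\psi=\mathbb P(\mathcal E\mid Z)$ and $\psi_i=\mathbb E(\psi\mid Z_{B_l(i)})$. By the definition of $b$ and $\mathbb E\psi^2\le a$,
$$\sum_i\operatorname{Var}\psi_i\le\sum_{i,j}\mathbb E(\partial_j\psi_i)^2=\sum_R|R|\,\#\{i:R\subset B_l(i)\}\,\hat\psi(R)^2\le ab.\tag{A.3}$$
Note also that $\sum_i\mathbb E(\psi_iN_i)\le\mathbb E(\mathbf 1_{\mathcal E}N)$.

*Step 3.* We now bound the two terms of $\xi_k$. Chebyshev's inequality and (A.3) give $\sum_i\mathbb P(\psi_i<a/2)\le4b/a$. Since
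$$\mathbb E(\psi_iN_i)\ge\frac{c^2a}{2}\big\{\mathbb E\min(\iota_{i,k},1)-\mathbb P(\psi_i<a/2)\big\},$$
it follows that
$$a\sum_i\mathbb E\min(\iota_{i,k},1)\le2c^{-2}\mathbb E(\mathbf 1_{\mathcal E}N)+4b.\tag{A.4}$$

Let $V_i(g)=\mathbb E\operatorname{Var}(g\mid Z_{B_k(i)})$. The Fourier expansion gives $V_i(g)\le\sum_{j\notin B_k(i)}\mathbb E(\partial_jg)^2$. If $Z^{(j)}$ denotes $Z$ with coordinate $j$ flipped, then
$$\partial_j(\psi_i\mu_i)=\psi_i(Z)\partial_j\mu_i+\mu_i(Z^{(j)})\partial_j\psi_i.$$
Hence, for $j\notin B_k(i)$,
$$\{\partial_j(\psi_i\mu_i)\}^2\le2\psi_i\partial_j\mu_i+2(\partial_j\psi_i)^2.$$
Multiply by $x_j^2$, which has mean one and is independent of every $\partial_jg$. Taking expectations and summing over $j$ yields
$$V_i(\psi_i\mu_i)\le2\mathbb E(\psi_iN_i)+2\sum_j\mathbb E(\partial_j\psi_i)^2.$$
Because $|\mu_i|\le1$, we also have $a^2V_i(\mu_i)\le2V_i(\psi_i\mu_i)+2\operatorname{Var}\psi_i$. Thus (A.3) gives
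$$a^2\sum_iV_i(\mu_i)\le4\mathbb E(\mathbf 1_{\mathcal E}N)+6b.\tag{A.5}$$
Together, (A.4) and (A.5) imply $a^2n\xi_k\le C\{\mathbb E(\mathbf 1_{\mathcal E}N)+b\}$. Substituting (A.2) and the value of $t$ proves the theorem. ∎

### A.3 Proof of Theorem 3

By Proposition 1, $h_k\le\log n$ for typical $G$, so Theorem 1 gives i). For ii), apply Theorem 2 with $l=k_0$ and Proposition 1 with exponent $\varepsilon/2$. Since $d^{k_0}<n$, condition (5) gives $\mathbb P(\hat k\le k)^2=O(n^{-\varepsilon/2}\log n)$. ∎

### A.4 Proof of Theorem 4

Here $x_j=2Z_j-1$, and we take zero errors. Under the null prior, the $\mu_i$ are constant functions equal to independent random signs. Under the alternative prior, each node is independently *active* with probability $\theta$. An active node has $\mu_i=x_{J_i}$, where the $J_i$ are independent and uniform on $S_l(i)$. The other nodes are as under the null.

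Given $Z$, the outcomes are independent signs under both priors. Their means are zero under the null and $\theta m_i(Z)$ under the alternative, where
$$m_i(Z)=|S_l(i)|^{-1}\sum_{j\in S_l(i)}x_j.$$
The Kullback–Leibler divergence between signs with means $u$ and $v$ is at most $(u-v)^2/(1-v^2)$. The divergence between the two mixtures is therefore at most $\theta^2\sum_i|S_l(i)|^{-1}$. By (A.1) and the value of the diameter, $|S_l(i)|\ge\min(d^l,n)/2$. Pinsker's inequality now bounds the total variation distance by $\theta\{n/\min(d^l,n)\}^{1/2}$.

With prior probability $1-o(1)$, at least $n\theta/2$ nodes are active. In that case $k_0=l$ and $\xi_{l-1}=I_{l-1}\in[\theta,2]$. Averaging over these models gives one with the stated bound. ∎

### A.5 Proof of Theorem 5

Use the alternative prior of Section A.4 with $l=k+1$ and $\theta=1$. Given $\mathcal C$, let $Z'$ be an independent copy of $Z$, and generate $Y'$ from $Z'$ using a fresh draw from the prior. Then $Y'$ is independent of $Z$ given $\mathcal C$, so $\mathbb E\varphi(\mathcal C,Z,Y'_F)\le\alpha$. The average power thus exceeds $\alpha$ by at most the expected total variation distance between the laws of $Y_F$ and $Y'_F$ given $(\mathcal C,Z,Z')$.

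Both $Z$ and $Z'$ follow the Bernoulli design marginally. By Hoeffding's inequality, with probability $1-o(1)$ all $|m_i(Z)|$ and $|m_i(Z')|$ are at most $C(\log n/d^l)^{1/2}$. By the divergence bound of Section A.4, it suffices to show on this event that
$$\Lambda:=\sum_{i\in F}\{m_i(Z)-m_i(Z')\}^2=o(1).$$

Let $U=\{j:Z_j\ne Z'_j\}$. By Definition 2, $U$ is at distance more than $k$ from $F$. Lemma 4 gives $|F|<s$ or $|U|<s$.

If $|F|<s$, then $\Lambda\le Cs\log n/d^l$.

If $|U|<s$, let $P_l$ be the matrix counting paths of length $l$ in $G$. Then $|m_i(Z)-m_i(Z')|\le Cd^{-l}(P_l\mathbf 1_U)_i$. Lemma 2 and (A.6) below give
$$\|P_l\mathbf 1_U\|\le n^\varepsilon\sqrt{d^ls}+4^ld^ls/\sqrt n.$$

In both cases,
$$\Lambda\le C\big(n^{2\varepsilon}s/d^l+s^2/n\big)=O\big(n^{1+3\varepsilon}/d^{2k}\big).$$
Since $2k>D$, this tends to zero for small $\varepsilon$. None of these bounds depends on the test. ∎

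### A.6 Proof of Theorem 6

Fix $i\ne i'$ and $1\le r\le k$. By (A.1), the set $R_r=S_r(i)\setminus B_r(i')$ has $(1+o(1))d^r$ nodes. Its treatments affect neither $X_{i',r}$ nor the features of $i$ and $i'$ at smaller depths. Given all other treatments, $X_{i,r}=X_{i',r}$ requires $\sum_{j\in R_r}Z_j$ to take one specified value. This has probability $O(d^{-r/2})$, since a sum of independent Bernoulli variables with variance $v$ has atoms of size $O(v^{-1/2})$.

Consequently, the two nodes match through depth $k$ with probability $O(d^{-k(k+1)/4})=o(n^{-2})$. All $n$ feature vectors are therefore distinct with probability $1-o(1)$.

Fix such an assignment $z$ and any count model. We can define a function of the first $k$ features that reproduces all $n$ interference values at $z$ and is zero elsewhere. This gives a count model with $k_0\le k$ and the same law of $Y$ given $Z=z$. Conditional validity in that model forces $\mathbb P(\tilde k>k\mid Z=z)\le\alpha$. ∎

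### A.7 Proof of Proposition 1

By (A.1), all degrees are at most $2d$. Expand the product defining $Q_r$, and choose the factor $-q$ at $t\ge1$ specified positions. The other edges form $t+1$ paths in $G$, possibly of length zero, of which the first starts at $i$ and the last ends at $j$. These terms contribute at most $q^tn^{t-1}(2d)^{r-t}$ in absolute value. Summing over the sets of positions gives
$$|(Q_r)_{ij}-(P_r)_{ij}|\le4^rd^r/n=o(1).\tag{A.6}$$
This proves (1). Lemma 2 bounds $\|W^{k,l}\|$, inequality (3) with $M=\mathrm{Id}+W^{0,l}$ bounds $b_l$, and Lemma 3 bounds $h_k$. ∎

## B Proofs of key lemmas

### B.1 Proof of Lemma 1

Put $\beta(j,R)=\sum_iW_{ij}\hat g_i(R)$. The coefficient of $x_S$ in $\delta(g)$ is $\sum_{j\in S}\beta(j,S\setminus\{j\})$. Let $J\subset S$ index the nonzero terms of this sum. For each $j\in J$, there is a node $i(j)$ with $j\notin B_k(i(j))$ and $|S\setminus B_k(i(j))|\le m$.

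We bound $|J|$ by the sampling argument of Clarkson and Shor (1989). Keep each element of $S$ independently with probability $1/m$. Call $j\in J$ *successful* if it is kept and no other element of $S\setminus B_k(i(j))$ is kept. The successful nodes and their partners $i(j)$ form a configuration as in Definition 1, so there are at most $h_k$ successes. Each $j\in J$ succeeds with probability at least $m^{-1}(1-1/m)^{m-1}\ge1/(3m)$, and with probability one if $m=1$. Hence $|J|\le3mh_k$, and $|J|\le h_k$ if $m=1$.

Parseval's identity and the Cauchy–Schwarz inequality now give
$$\mathbb E\delta(g)^2\le3mh_k\sum_R\sum_j\beta(j,R)^2\le3mh_k\|W\|^2\sum_R\sum_i\hat g_i(R)^2,$$
with the stated improvement for $m=1$. ∎

### B.2 Proof of Lemma 2

We use the trace method for graph matrices (Ahn et al., 2016). For a graph $H$ with $v(H)$ vertices and $e(H)$ edges, let $w(H)=n^{v(H)}q^{e(H)}$. This bounds the expected number of copies of $H$ in $G$. For a subgraph $H'$, write $w(H\mid H')=w(H)/w(H')$.

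Attaching a pendant path of length $t$ multiplies $w$ by $d^t$. Attaching an *ear* of length $t$, that is, a new path between two existing vertices with new interior, multiplies $w$ by $d^t/n$. Hence adding any path of length at most $K$ between existing vertices does not increase $w$. If the path contains a new edge, it multiplies $w$ by at most $d^K/n$.

*Step 1: reduction to finitely many matrices.* Choose a constant $r$ with $n^2(d^K/n)^r\to0$. If two nodes are joined by more than $C_0=2^{rK}$ paths of length at most $K$, we can select $r$ of them in turn, each containing a new edge. Their union has $w\le n^2(d^K/n)^r$, and there are boundedly many types of such unions. Thus no such pair of nodes exists in a typical $G$.

Let $\nu_{ij}$ count paths of length at most $k$ between $i\ne j$. For typical $G$,
$$\mathbf 1\{j\notin B_k(i)\}=\sum_{t=0}^{C_0}(-1)^t\binom{\nu_{ij}}t.$$
Since $(A_e-q)A_e=(1-q)A_e$, the matrix in the lemma is a linear combination of boundedly many matrices $M_H$, with bounded coefficients. Here $H=\pi\cup H_0$, where $\pi$ is a $u$–$v$ path of length $l$ and $H_0$ is a possibly empty union of shorter $u$–$v$ paths. The entries are
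$$(M_H)_{ij}=\sum_\phi\prod_{e\in\pi\setminus H_0}(A_{\phi(e)}-q)\prod_{e\in H_0}A_{\phi(e)},$$
summed over injections $\phi:V(H)\to[n]$ with $\phi(u)=i$ and $\phi(v)=j$. We call the edges of $\pi\setminus H_0$ *centered*, and let $s$ be the number of other edges of $\pi$.

*Step 2: we show that $w(H)\le nd^{l-s}$.* With $\chi=e(H)-v(H)+1$, we have $w(H)=n^{1-\chi}d^{l-s+e(H_0)}$. Since $d^l<n$, it suffices to prove $e(H_0)\le l\chi$.

Take a minimal subfamily of the shorter paths that covers $H_0$, say with $r$ members. Each has an edge lying in no other member, so they are linearly independent over $\mathbb F_2$. They belong to the space of edge sets of $H$ whose set of odd-degree vertices is empty or $\{u,v\}$. This space has dimension $\chi+1$.

If $r\le\chi$, the claim is immediate. Otherwise the paths form a basis, and $\pi$ is the sum of $r'$ of them. The parity at $u$ makes $r'$ odd, and $r'\ne1$ because $\pi$ is longer than each of them. Every edge covered exactly once by these $r'$ paths lies in $\pi$. Their union therefore has at most $(r'l+l)/2\le(r'-1)l$ edges. Adding the other paths gives $e(H_0)\le(r-1)l=l\chi$.

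*Step 3: a splitting inequality.* Let $H^-\ni u$ and $H^+\ni v$ be subgraphs of $H$ whose union contains every centered edge. We claim that
$$w(H\mid H^-)\,w(H\mid H^+)\le d^l.\tag{B.1}$$

Suppose first that they share a vertex $y$. It lies on a $u$–$v$ path of $H$, which it divides into lengths $l_1$ and $l_2$ with $l_1+l_2\le l$. Starting from $H^-$, we can reach $v$ by a pendant path of length at most $l_2$, and then add the paths that make up $H$ without increasing $w$. Thus $w(H\mid H^-)\le d^{l_2}$. Likewise $w(H\mid H^+)\le d^{l_1}$.

If they are vertex-disjoint, the left side of (B.1) equals $w(H)\,w(H\mid H^-\cup H^+)$. Some subpath of $\pi$ joins $H^-$ to $H^+$ with no interior vertex in either. Its edges lie in neither subgraph, so they are not centered, and its length is at most $s$. Adding this ear and then the remaining paths gives $w(H\mid H^-\cup H^+)\le d^s/n$. Step 2 now yields (B.1).

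*Step 4: the trace bound.* For fixed $m$, expand $\mathbb E\operatorname{tr}(M_HM_H^T)^m$ over sequences of copies $H_1,\dots,H_{2m}$ of $H$, and let $\Gamma$ be their union. A term vanishes unless every centered edge of each copy occurs in another copy. Otherwise its absolute value is at most $q^{e(\Gamma)}$. There are boundedly many patterns of vertex coincidences, and each surviving pattern contributes at most $w(\Gamma)$.

Let $H_t^-$ and $H_t^+$ be the intersections of $H_t$ with the unions of the earlier and later copies. Counting vertices and edges at their first appearance and again at their last gives
$$w(\Gamma)^2=\prod_{t=1}^{2m}w(H_t\mid H_t^-)\,w(H_t\mid H_t^+).$$
For $1<t<2m$, the copy $H_t$ shares one end with $H_{t-1}$ and the other with $H_{t+1}$, so (B.1) applies. Each of the four factors with $t\in\{1,2m\}$ is at most $n^{v(H)}$. Hence
$$\mathbb E\|M_H\|^{2m}\le\mathbb E\operatorname{tr}(M_HM_H^T)^m\le C_{H,m}\,n^{2v(H)}d^{lm}.$$
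Markov's inequality with $m>2v(H)/\varepsilon$ gives $\|M_H\|\le n^{\varepsilon/2}d^{l/2}$ for typical $G$. Summing over $H$ proves the lemma. ∎

### B.3 Proof of Lemma 3

Choose a constant $m$ with $n^{2m}(d^K/n)^{m^2}\to0$. By the first moment bound, for every $1\le\rho\le K$, a typical $G$ contains no copy of the complete bipartite graph on $m+m$ vertices with each edge replaced by a path of length $\rho$. We show that a large enough configuration in Definition 1 produces such a copy.

We use the canonical Ramsey theorem (Erdős and Rado, 1950). It states that, for each $L$, any map on the pairs $a<b$ from a sufficiently large ordered set has an $L$-element subset on which it is one of four types: constant, an injective function of $a$, an injective function of $b$, or an injective function of $(a,b)$.

For $a<b$, fix a shortest path $\pi_{ab}$ from $i_a$ to $j_b$. Apply Ramsey's theorem to the lengths, and then the canonical theorem to the vertex at each position. If $h_k$ is large enough in terms of $L$ and $K$, we obtain $2L$ indices on which all paths have the same length $r\le k$ and each position has one of the four types.

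No position $t$ is constant. Indeed, suppose its vertex is always $y$, and take $a<b<b'$. The path $\pi_{bb'}$ joins $i_b$ to $y$ in $t$ steps, and $\pi_{ab}$ joins $y$ to $j_b$ in $r-t$ steps. This contradicts $j_b\notin B_k(i_b)$.

Position $0$ has type $a$ and position $r$ has type $b$. Hence there are positions $t_1<t_2$ of types $a$ and $b$ with only type $(a,b)$ between them. Draw $m$ indices $a$ from the first $L$ and $m$ indices $b$ from the last $L$, independently and uniformly. Consider the $m^2$ subpaths between positions $t_1$ and $t_2$.

These subpaths form the required copy, with $\rho=t_2-t_1$, unless two vertices that should differ coincide. Two such vertices determined by the same draws occupy different positions on one path, so they are distinct. Otherwise, one of them depends injectively on a draw that does not affect the other, and they coincide with probability at most $1/L$. For $L>(2m+Km^2)^2$, some outcome of the draws has no coincidence. Thus $h_k$ is bounded in terms of $m$ and $K$, which depend only on $D$. ∎

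### B.4 Proof of Lemma 4

Fix disjoint sets $F,U$ of size $s=o(n)$. Let $X$ count paths of length $k$ from $F$ to $U$ whose interiors avoid both sets. Then $\mathbb EX\asymp s^2d^k/n\ge sn^\varepsilon$.

Janson's inequality (Janson et al., 2000, Theorem 2.14) states that $\mathbb P(X=0)\le\exp\{-(\mathbb EX)^2/(2\bar\Delta)\}$. Here $\bar\Delta$ is the expected number of ordered pairs of such paths that share an edge, including equal pairs.

Pairs with a given intersection pattern $H$ contribute $O\{(\mathbb EX)^2/w'(H)\}$ to $\bar\Delta$. The weight $w'(H)$ has a factor $s$ for each end vertex, $n$ for each interior vertex, and $q$ for each edge. A component of $H$ with $t$ edges has weight $nd^t$, $sd^t$ or $s^2d^k/n$, according to whether it contains zero, one or both end vertices. Some component has an edge, and $d\ge n^\varepsilon$, so $w'(H)\ge sn^\varepsilon$.

There are boundedly many patterns, and therefore $\mathbb P(X=0)\le\exp(-c'sn^\varepsilon)$ for a constant $c'>0$. A union bound over at most $n^{2s}$ pairs $(F,U)$ proves the lemma. ∎
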